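# A Sharp Support Threshold for Identification in Index Models of Link Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much degree heterogeneity is needed to identify a dyadic link formation model when neither the shock distribution nor the monotone function that couples two fixed effects is known. The network is dense, the homophily function is constant on the diagonal and takes finitely many (at least three) values, and the fixed effects are supported on the same compact interval at every covariate value. Homophily is then identified up to scale if and only if the range of the coupled fixed effects reaches a threshold. A subtractive Euclidean algorithm computes this threshold from the gaps between homophily values. The coupling and the relevant part of the shock distribution are also identified, up to normalization, if and only if the gaps are in addition incommensurable. The threshold lies between one and two times its counterpart in the additive model, and both constants are sharp. Below the threshold we find the identified set for homophily exactly. For almost every homophily function on three or more groups, this set does not shrink to a point as the range rises to the threshold. We also give an estimator for smooth models above the threshold, and answer a question of Gao (2020) about known nonlinear couplings.

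# 1 Introduction

Two people may be linked because they are alike, or because one of them links easily with everyone. Graham (2017) separates these two forces in a logit model with additive fixed effects. Gao (2020) removes the parametric restrictions on homophily and on the shocks. He shows that

$$D_{ij}=\mathbf 1\{w(X_i,X_j)+A_i+A_j\ge U_{ij}\},\qquad U_{ij}\sim_{iid}F, \tag{1}$$

is identified up to location and scale when $w$ and $F$ are both unknown.

Gao then considers two relaxations separately.[^1] One allows the fixed effects to be bounded (Appendix F). The other replaces their sum by an unknown coupling function (Section 5.2 and Appendix D):

$$D_{ij}=\mathbf 1\{w(X_i,X_j)+\phi(A_i,A_j)\ge U_{ij}\},\qquad U_{ij}\sim_{iid}F. \tag{2}$$

For (2) he outlines a procedure of conjecture and falsification, but proves no identification theorem. This paper finds exactly how far the two relaxations can be combined.

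[^1]: Section and result numbers refer to the May 2018 version, arXiv:1710.11230.

Suppose that $w$ takes finitely many values, as it does with categorical covariates. Let $\mathcal G$ be the set of gaps between consecutive values, and let $R$ be the length of the range of $\phi(A_i,A_j)$. With a common interval support for the fixed effects, the additive model is identified if and only if $R\ge\max\mathcal G$. This says that the index ranges of neighboring types of dyads meet.

That condition is not enough in model (2). Starting from $\mathcal G_0=\mathcal G$, repeatedly subtract the smallest element from all the others, and stop if only one value remains. If $w$ takes at least three values, it is identified up to scale if and only if

$$R\ \ge\ R^*:=\max\mathcal G+\sum_k\left(2\min\mathcal G_k-\max\mathcal G_k\right)^+,$$

where the sum runs over the steps performed. For every $R<R^*$ we construct an observationally equivalent model with different homophily ratios, and it is as smooth as the true model. The sum is thus the exact price of not knowing the coupling.

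We also describe both sides of the threshold. Below it, the index axis splits into finitely many cells, each with its own unidentified unit of scale. Typically this ambiguity stays bounded away from zero as $R\uparrow R^*$, and vanishes only at $R=R^*$. For $R>R^*$, with finitely many groups, incommensurable gaps and smoothness of order $s\ge2$, homophily ratios can be estimated from $n$ individuals at the rate $n^{-s/(s+1)}\log^2n$.

Finally, Gao asks in Appendix C.4 whether, for a *known* coupling and unbounded fixed effects, identification can fail only through periodic homogeneity or periodic translatability of $\phi$. We show that this is true, up to an additive constant in $\phi$, when the homophily values do not lie in a lattice. We give an analytic counterexample when they do.

Among related econometric work, Toth (2017) and Candelaria (2020) allow an unknown shock distribution and keep the fixed effects additive. So does Stephan (2024), in a model with bounded fixed effects and no covariates. Zeleneev (2026) allows a general unknown coupling, with a known link function in his single-index extension. Gao, Li, and Xu (2023) allow nonseparable monotone heterogeneity and obtain point identification from continuous covariate variation. Gao (2026) returns to normalization in these models. We know of no earlier necessary and sufficient condition for model (2). The use of iterated shifts to recover an unknown transformation is much older; see Levine (1970), Ridder (1990) and D'Haultfœuille and Février (2015).

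The subtractive algorithm is not new either. Our problem reduces to one about a function whose increments have several periods on a short interval. Fine and Wilf (1965) found the critical length for two periods. Castelli, Mignosi, and Restivo (1999), Justin (2000) and Tijdeman and Zamboni (2003) used the algorithm to treat words with more periods. It also gives critical values in dependent percolation (Meester and Nowicki, 1989; Kraaikamp and Meester, 1995) and the connecting thickness of discrete planes (Domenjoud, Jamet, and Toutant, 2009). We borrow the induction step from this literature. What we add is the reduction from network data, and the analysis of the unknown increments over the periods, which here are the homophily effects.

Section 2 states the main results. Section 3 characterizes observational equivalence, and Section 4 contains the main proofs. Section 5 treats estimation, infinitely many homophily values and unbounded fixed effects. Section 6 concludes. Two proofs are deferred to the Appendix.

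# 2 Basic Model and Main Results

## 2.1 Model Specification

We study model (2), where:

- $D_{ij}=D_{ji}$ is the observed link indicator;
- $X_i$ is an observed covariate with compact support $\mathcal X$ in a Euclidean space;
- $A_i$ is an unobserved scalar fixed effect;
- $U_{ij}=U_{ji}$ is an unobserved shock.

A *structure* is a tuple $\theta=(w,\phi,F,\Pi)$, where $\Pi$ is the law of $(X_i,A_i)$, that satisfies the following assumptions.

**Assumption 1** (Homophily). *$w$ is symmetric and continuous, and $w(x,x)$ does not depend on $x$.*

**Assumption 2** (Shocks). *The $U_{ij}$, $i<j$, are i.i.d. and independent of $(X,A)$. Their CDF $F$ is continuous and strictly increasing on $\mathbb R$.*

**Assumption 3** (Random Sampling). *The pairs $(X_i,A_i)$ are i.i.d.*

**Assumption 4** (Common Bounded Support). *For every $x$, the support of $A_i$ given $X_i=x$ is the same interval $\mathcal A=[\underline a,\overline a]$, with $\underline a<\overline a$ unknown.*

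**Assumption 5** (Coupling). *$\phi$ is symmetric, continuous and strictly increasing in each argument on $\mathcal A^2$.*

**Discussion of Assumptions**

Assumptions 1–4 are Gao's Assumptions 1, 2, 3 and 4''. Assumption 5 weakens his Assumption 6, which also asks for differentiability and surjectivity. The counterexamples in Theorem 1 preserve both properties.

By shifting $F$ we normalize $w(x,x)=0$ and $\phi(\underline a,\underline a)=0$ in every structure. Write

$$R:=\phi(\overline a,\overline a),\qquad W:=w(\mathcal X\times\mathcal X),\qquad J:=W+[0,R].$$

The range of $\phi$ is $[0,R]$, and the data depend on $F$ only through its values on $J$.

Two structures are *observationally equivalent* if they give the same law of $(X_i,D_{ij})_{i,j\le n}$ for every $n$. We say that $w$ is *identified up to scale* if every equivalent structure has $\tilde w=cw$ for some $c>0$. We say that $\theta$ is *identified up to normalization* if, for every equivalent structure, there are $c>0$ and an increasing homeomorphism $\gamma$ such that

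$$\tilde w=cw,\qquad \tilde\phi(\gamma(a),\gamma(b))=c\,\phi(a,b),\qquad \tilde F(ct)=F(t)\ \text{ on }J,$$

and $(X_i,\gamma(A_i))$ has law $\tilde\Pi$.

## 2.2 Nonparametric Homophily Setting

Let $W=\{v_0<\dots<v_m\}$ be finite. Put $g_j:=v_j-v_{j-1}$ and $\mathcal G:=\{g_1,\dots,g_m\}$, a set without multiplicities. Starting from $\mathcal G_0:=\mathcal G$, define

$$\mu_k:=\min\mathcal G_k,\qquad M_k:=\max\mathcal G_k,\qquad \mathcal G_{k+1}:=\{\mu_k\}\cup\{g-\mu_k:\ g\in\mathcal G_k,\ g\neq\mu_k\}.$$

We call $\mu_k$ the *pivot*. Let $K\le\infty$ be the first $k$ at which $\mathcal G_k$ is a singleton.

The gaps are *commensurable* if they are all integer multiples of one number, and *incommensurable* otherwise. All the sets $\mathcal G_k$ generate the same additive group, and the sum of their elements falls by at least $\mu_k$ at each step $k<K$. Hence $K<\infty$ exactly in the commensurable case, and then $\mathcal G_K=\{\delta\}$, where $\delta$ is the greatest common divisor of the gaps. In the incommensurable case set $\delta:=0$. Define

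$$R^*=R^*(\mathcal G):=M_0+\sum_{0\le k<K}(2\mu_k-M_k)^+. \tag{3}$$

**Theorem 1** (Sharp Threshold). *Let Assumptions 1–5 hold, with $W$ finite and $m\ge2$.*

*(a) $w$ is identified up to scale if and only if $R\ge R^*$.*

*(b) $\theta$ is identified up to normalization if and only if $R\ge R^*$ and the gaps are incommensurable.*

*(c) Every failure in (a) or (b) is exhibited by a structure $(h\circ w,\ h\circ\phi,\ F\circ h^{-1},\ \Pi)$ in which $h$ is a $C^\infty$ diffeomorphism of $\mathbb R$.*

*(d) $\max\mathcal G\le R^*\le\max\mathcal G+\min\mathcal G-\delta$, with equality on the right when $\mathcal G$ has two elements.*

The additive model has threshold $\max\mathcal G$ (Remark 1 below). By (d), an unknown coupling raises it by a factor smaller than two. The sets $\{1,1+\epsilon\}$, with $\epsilon$ small and irrational, show that two cannot be improved.

For three rationally independent gaps $p<q<r$, the price is positive exactly when $r<p+q$. Indeed, the inequality $r>p+q$ is preserved by the algorithm and makes every term of the sum vanish. Conversely, if every term vanishes, the largest element stays largest forever. The other two then run Euclid's algorithm, whose pivots sum to $p+q$, so $r\ge p+q$.

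The next result describes what the data reveal about homophily at any value of $R$.

**Theorem 2** (Identified Set). *Under the conditions of Theorem 1, the interval $[v_0,v_m+R]$ splits, up to finitely many points, into at most $m+1$ cells $E_i$ such that the identified set for $w$ is exactly*

$$\Big\{\sum_i\lambda_i\int_0^{w(\cdot,\cdot)}\mathbf 1_{E_i}(t)\,dt:\ \lambda_i>0\text{ for all }i\Big\}.$$

*Each cell is a finite union of intervals and depends only on $(W,R)$.*

The cells are constructed in Section 4.5. Let $\|\cdot\|$ be the supremum norm. For fixed $w$, let $\mathcal I(R)$ be the identified set for $w/\|w\|$.

**Theorem 3** (Behavior at the Threshold). *Maintain the conditions of Theorem 1.*

*(a) If the sum in (3) has infinitely many nonzero terms, the diameter of $\mathcal I(R)$ tends to zero as $R\uparrow R^*$.*

*(b) Otherwise, one fixed $\tilde w$, not proportional to $w$, lies in the identified set for every $R<R^*$. Moreover, take any confidence set for normalized homophily with coverage at least $1-\alpha$ under all structures. At $R=R^*$, and for every $n$, it contains both $w/\|w\|$ and $\tilde w/\|\tilde w\|$ with probability at least $1-2\alpha$.*

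*(c) Case (a) holds when $\mathcal G$ consists of two incommensurable numbers. Case (b) holds for Lebesgue-almost every $w$ when $\mathcal X$ is finite with at least three points.*

**Example 1.** Take three groups with $w(1,2)=-3$, $w(1,3)=-7$ and $w(2,3)=-10-\sqrt2$. Then $\mathcal G_0=\{3,4,3+\sqrt2\}$, $\mathcal G_1=\{1,\sqrt2,3\}$ and $R^*=6$, while the additive threshold is $3+\sqrt2$. For $4+\sqrt2\le R<6$, the construction in Section 4.5 gives the admissible gaps, up to scale, as $(\lambda,\lambda+1,\lambda+\sqrt2)$ with $\lambda>R-3$. The identified set for $w(1,3)/w(1,2)$ is therefore

$$\Big(2,\ 2+\frac1{R-3}\Big).$$

It contains $(2,7/3]$ however close $R$ is to $6$. At $R=6$ the identified set is $\{7/3\}$.

Case (a) can occur with three gaps. If $\rho>0$ solves $\rho+\rho^2+\rho^3=1$ and $\mathcal G=\{1,\,1+\rho,\,1+\rho+\rho^2\}$, then $\mathcal G_k=\rho^k\mathcal G$ and every term of (3) is positive. Exceptional triples of this kind are related to the fractal known as the Rauzy gasket (Arnoux and Starosta, 2013).

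## 2.3 Parametric Homophily Setting

Now let $\mathcal X$ be finite and admit only structures with $w(x,y)=z(x,y)'\beta$. The function $z$ is known, symmetric and zero on the diagonal, and its values span $\mathbb R^r$. Put $\mathcal G^R:=\{g\in\mathcal G:g\le R\}$.

**Theorem 4** (Parametric Homophily). *In this setting, under Assumptions 1–5, $\theta$ is identified up to normalization if and only if both of the following hold:*

*(i) the differences $z_1-z_2$ of values of $z$ with $|(z_1-z_2)'\beta|\le R$ span $\mathbb R^r$;*

*(ii) $\mathcal G^R$ is nonempty and incommensurable, and $R\ge R^*(\mathcal G^R)$.*

For instance, let $\mathcal X=\{0,1\}^2$, with mismatch penalties $0<\beta_1<\beta_2$ whose ratio is irrational. Then $\mathcal G=\{\beta_1,\beta_2-\beta_1\}$, and the model is identified if and only if $R\ge\beta_2$.

The proofs of Theorems 1–4 occupy Sections 3 and 4.

# 3 Normalization and Observational Equivalence

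Rescaling the index and relabeling the fixed effects never changes the data. The following lemma finds all other transformations with this property. Its first step, ranking individuals by popularity, is due to Gao (2020, Section 4.1).

**Lemma 1** (Equivalent Structures). *$\tilde\theta$ is observationally equivalent to $\theta$ if and only if there are increasing homeomorphisms $h:\mathbb R\to\mathbb R$ and $\gamma:\mathcal A\to\tilde{\mathcal A}$ such that*

$$h(v+t)=h(v)+h(t)\qquad\text{for all }v\in W,\ t\in[0,R], \tag{4}$$

*$\tilde w=h\circ w$, $\ \tilde\phi(\gamma(a),\gamma(b))=h(\phi(a,b))$, $\ \tilde F=F\circ h^{-1}$, and $(X_i,\gamma(A_i))$ has law $\tilde\Pi$.*

*Proof.* These relations give every pair the same linking probability in both structures, so they are sufficient.

For necessity, let $p(x,a):=\mathbb E\,F(w(x,X_j)+\phi(a,A_j))$. This function is continuous, and strictly increasing in $a$. By the law of large numbers, $P_i:=p(X_i,A_i)$ is the almost sure limit of $n^{-1}\sum_{j\le n,\,j\ne i}D_{ij}$. Hence $(X_1,P_1,X_2,P_2,D_{12})$ has the same law under both structures.

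The map $(x,a)\mapsto(x,p(x,a))$ is a homeomorphism from $\mathcal X\times\mathcal A$ onto the support of $(X_1,P_1)$, and likewise under $\tilde\theta$. Composing one with the inverse of the other gives a homeomorphism $(x,a)\mapsto(x,\gamma_x(a))$, increasing in $a$, that carries $\Pi$ to $\tilde\Pi$.

Each structure supplies a continuous version of $\mathbb E[D_{12}\mid X_1,P_1,X_2,P_2]$, so the two versions agree on the whole support. With $h:=\tilde F^{-1}\circ F$, this says

$$h\big(w(x,y)+\phi(a,b)\big)=\tilde w(x,y)+\tilde\phi(\gamma_x(a),\gamma_y(b))\qquad\text{for all }x,y,a,b.$$

Taking $(y,b)=(x,a)$ shows that $\gamma_x=\gamma$ does not depend on $x$. Taking $y=x$ then gives $\tilde\phi(\gamma(a),\gamma(b))=h(\phi(a,b))$. Therefore

$$h(w(x,y)+t)=\tilde w(x,y)+h(t)\qquad\text{for all }t\text{ in the range of }\phi. \tag{5}$$

Finally, $h(0)=0$ because $\gamma$ preserves the lower endpoint. Setting $t=0$ in (5) gives $\tilde w=h\circ w$, and (4) follows. □

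We call an increasing homeomorphism of $\mathbb R$ that satisfies (4) a *solution*. Thus $w$ is identified up to scale if and only if every solution is linear on $W$. The structure is identified up to normalization if and only if every solution is linear on $J$.

*Remark* 1 (Additive Benchmark). If only $\phi(a,b)=a+b$ is admitted, then $h(a+b)=\gamma(a)+\gamma(b)=\frac12\{h(2a)+h(2b)\}$. So $h$ is linear on $[0,R]$, and by (4) it has the same slope on each $v_j+[0,R]$. These intervals form a connected set exactly when $R\ge\max\mathcal G$. Otherwise $h$ can be stretched between two of them. This is the finite case of Gao's Appendix F, stated as a necessary and sufficient condition.

# 4 Proof of Main Results

## 4.1 Reduction to Periods

Let $h$ be a function on $[0,R]$ with $h(0)=0$. Call $g>0$ an *additive period* of $h$ if

$$h(t+g)=h(t)+h(g)\qquad\text{whenever }t\ge0,\ t+g\le R.$$

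The condition is vacuous for $g>R$. Let $\mathcal H(R,\mathcal G)$ be the set of continuous, strictly increasing such functions for which every $g\in\mathcal G$ is an additive period.

**Lemma 2** (Gaps Are Periods).

*(i) Let $h$ be a solution, and let $v,v'\in W$ with $0<g:=v'-v\le R$. Then $g$ is an additive period of $h$ on $[0,R]$, and $h(g)=h(v')-h(v)$.*

*(ii) Let $W$ be finite and $h_0\in\mathcal H(R,\mathcal G)$. Put $\tilde g_j:=h_0(g_j)$ if $g_j\le R$, and choose any $\tilde g_j>h_0(R)$ otherwise. Then $h_0$ extends to a solution with $h(v_j)-h(v_{j-1})=\tilde g_j$ for all $j$.*

*Proof.* (i) For $t+g\le R$, equation (4) gives $h(v)+h(t+g)=h(v'+t)=h(v')+h(t)$. Compare with the case $t=0$.

(ii) Define $\tilde v_j$ by $\tilde v_j-\tilde v_{j-1}=\tilde g_j$, with $\tilde v_j=0$ where $v_j=0$. Set $h(v_j+t):=\tilde v_j+h_0(t)$ for $t\in[0,R]$. Consecutive definitions agree where they overlap, because $g_j$ is an additive period. A point in two of the intervals $v_j+[0,R]$ lies in all the intermediate ones, so $h$ is well defined on $J$. It is continuous and strictly increasing there, and we extend it to $\mathbb R$ by interpolation. □

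## 4.2 The Subtraction Step

The next lemma is the continuous form of the induction used for words with several periods.

**Lemma 3** (Subtraction). *Let $\mu:=\min\mathcal G\le R$.*

*(i) If $h\in\mathcal H(R,\mathcal G)$, its restriction to $[0,R-\mu]$ lies in $\mathcal H(R-\mu,\mathcal G_1)$, and*

$$h(u)=h(u-\mu)+h(\mu)\qquad\text{for }u\in[\mu,R]. \tag{6}$$

*(ii) If $R\ge2\mu$, every $h_0\in\mathcal H(R-\mu,\mathcal G_1)$ has exactly one extension in $\mathcal H(R,\mathcal G)$.*

*(iii) If $R<2\mu$, every such $h_0$ may first be continued over $[R-\mu,\mu]$ in any continuous, strictly increasing way. It then has exactly one extension in $\mathcal H(R,\mathcal G)$.*

*Proof.* (i) Equation (6) restates that $\mu$ is an additive period. For $g\in\mathcal G\setminus\{\mu\}$ and $t+g\le R$,

$$h(t+g-\mu)=h(t+g)-h(\mu)=h(t)+h(g)-h(\mu)=h(t)+h(g-\mu).$$

(ii) and (iii). In both cases $h_0$ is given on $[0,\max\{R-\mu,\mu\}]$, and (6) forces $h(u):=h_0(u-\mu)+h_0(\mu)$ on $[\mu,R]$. This agrees with $h_0$ where both are defined, since $\mu\in\mathcal G_1$. The result is continuous and strictly increasing, and has additive period $\mu$. For $g\in\mathcal G\setminus\{\mu\}$ and $t+g\le R$,

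$$h(t+g)=h_0(t+g-\mu)+h_0(\mu)=h_0(t)+h_0(g-\mu)+h_0(\mu)=h(t)+h(g).\qquad\square$$

In case (iii) we call $(R-\mu,\mu)$ a *hole*. To locate the first hole under iteration, put

$$R_k:=R-\sum_{i<k}\mu_i,\qquad L_k:=M_k+\sum_{i<k}\mu_i.$$

Since $M_{k+1}=\max\{\mu_k,M_k-\mu_k\}$, we have $L_{k+1}-L_k=(2\mu_k-M_k)^+$. Hence $L_k$ is nondecreasing, $R^*=\sup_{k\le K}L_k$, and

$$R\ge L_k\iff R_k\ge M_k,\qquad R\ge L_{k+1}\iff R_k\ge\max\{M_k,2\mu_k\}. \tag{7}$$

For $k<K$, the set $\mathcal G_{k+1}$ contains both $\mu_k$ and $M_k-\mu_k$. So $\mu_{k+1}+M_{k+1}\le M_k$, with equality when $\mathcal G_k$ has two elements. It follows that $L_k+\mu_k$ is nonincreasing for $k\le K$, and constant when $\mathcal G$ has two elements. If $K=\infty$, this bounds $\sum_k\mu_k$, so $\mu_k\to0$. In all cases,

$$\inf_{k\le K}(L_k+\mu_k)=R^*+\delta. \tag{8}$$

Comparing with $k=0$ proves Theorem 1(d).

## 4.3 Identification at and above the Threshold

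The next lemma is needed when $R=R^*$, because the intervals $[0,R_k]$ may then shrink to a point. It is related to the norm estimates for subtractive algorithms in Avila and Delecroix (2015).

**Lemma 4** (Deviations Do Not Contract). *Let $R\ge L_k$ and $h\in\mathcal H(R,\mathcal G)$. Put $e(t):=h(t)-ct$ with $c:=h(M_0)/M_0$. Then*

$$\min_{\mathcal G_k}e\le0\le\max_{\mathcal G_k}e\qquad\text{and}\qquad\max_{\mathcal G}|e|\le\max_{\mathcal G_k}e-\min_{\mathcal G_k}e.$$

*Proof.* Let $\underline e_i$ and $\overline e_i$ be the minimum and maximum of $e$ on $\mathcal G_i$. The claims hold for $i=0$ because $e(M_0)=0$. Suppose $\underline e_i\le0\le\overline e_i$ with $i<k$, and put $\epsilon:=e(\mu_i)$. By (6) and (7), the values of $e$ on $\mathcal G_{i+1}$ are $\epsilon$ and the numbers $e(g)-\epsilon$ for $g\in\mathcal G_i\setminus\{\mu_i\}$.

If $\epsilon=0$, the set of values is unchanged. If $\epsilon>0$, then $\underline e_i$ is attained away from $\mu_i$, so $\underline e_{i+1}\le\underline e_i-\epsilon<0$. Also $\overline e_{i+1}\ge\max\{\epsilon,\overline e_i-\epsilon\}>0$. The case $\epsilon<0$ is symmetric. So the sign condition persists and $\overline e_i-\underline e_i$ never decreases. □

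We will also use an elementary fact.

**Small Periods.** *A continuous $h$ on a nondegenerate interval $[0,T]$, with $h(0)=0$ and arbitrarily small additive periods, is linear.* Indeed, $t'h(t)=t\,h(t')$ whenever $t,t'\in[0,T]$ are multiples of the same additive period, and such pairs are dense.

**Lemma 5** (Rigidity). *If $R_k\ge2\mu_k$ for all $k\ge0$, every $h\in\mathcal H(R,\mathcal G)$ is linear.*

*Proof.* Elements of $\mathcal G$ larger than $R$ impose no restriction. They stay above $R_k$ and are never pivots, so we discard them. Then $R\ge L_k$ for all $k$, by (7) and induction. Also $\mu_k\to0$, and $R_k$ decreases to some $R_\infty\ge0$.

Suppose $R_\infty>0$. By Lemma 3(i), every $\mu_k$ is an additive period on $[0,R_\infty]$, so $h(t)=ct$ there. Choose $k$ with $\mu_k\le R_\infty$. The period $\mu_k$ extends this formula to $[0,R_k]$, and the uniqueness in Lemma 3(ii) extends it to $[0,R]$.

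Suppose $R_\infty=0$, and define $e$ as in Lemma 4. Since $\mathcal G_k\subset[0,R_k]$ and $e$ is continuous at $0$, that lemma gives $e=0$ on $\mathcal G$. By (6), $e=0$ on every $\mathcal G_k$. So $e$ is periodic in the ordinary sense on $[0,R_k]$, with period $\mu_k\le R_{k+1}$, and therefore $e([0,R_k])=e([0,R_{k+1}])$. Letting $k\to\infty$ gives $e\equiv0$. □

We now prove sufficiency in Theorem 1(a) and (b). Let $R\ge R^*$ and let $h$ be a solution. By Lemma 2(i), its restriction lies in $\mathcal H(R,\mathcal G)$, and $h(v_j)-h(v_{j-1})=h(g_j)$ for all $j$.

If the gaps are incommensurable, (7) and Lemma 5 give $h(t)=ct$ on $[0,R]$. The same formula then holds on $W$, and by (4) on $J$.

If they are commensurable, put $c:=h(\delta)/\delta$. Applying (6) backwards from $\mathcal G_K=\{\delta\}$ gives $h(g)=cg$ on $\mathcal G$, and hence $h$ is linear on $W$.

## 4.4 Lack of Identification below the Threshold

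We now prove necessity in Theorem 1(a) and (b), together with (c).

**Case 1: $R<M_0$.** Choose $j$ with $g_j=M_0$. Let $h(0)=0$ and $h'=1+\psi$, where $\psi\ge0$ is smooth, has integral one, and has compact support in $(v_{j-1}+R,v_j)$. This solution adds one to $g_j$ and leaves the other gaps unchanged. As $m\ge2$, it is not linear on $W$.

**Case 2: $M_0\le R<R^*$.** There is $k<K$ with $L_k\le R<L_{k+1}$. By (7), no hole opens before step $k$, and $M_k\le R_k<2\mu_k$. On $[0,R_k]$ let $h(0)=0$ and $h'=1+\psi$, with $\psi$ as above but supported in the hole $(R_{k+1},\mu_k)$. This is the function that Lemma 3(iii) produces from the identity on $[0,R_{k+1}]$, and

$$h(g)=g+1\qquad\text{for all }g\in\mathcal G_k. \tag{9}$$

Lemma 3(ii), applied $k$ times, extends $h$ to $[0,R]$. Lemma 2(ii) extends it to a solution, which we give slope one outside the interval $J$. If $h$ were linear on $W$, it would be linear on $\mathcal G$ and, by (6), on $\mathcal G_k$. This contradicts (9), since $\mathcal G_k$ has at least two elements.

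To check smoothness, we claim that $h'-1$ is smooth on $[0,R_i]$ and vanishes near $\{0,R_i\}\cup\mathcal G_i$, for $i=k,\dots,0$. This holds for $i=k$. In passing from $i+1$ to $i$, the derivative on $[\mu_i,R_i]$ is a translate of the derivative on $[0,R_{i+1}]$. It equals one on both sides of the junction $\mu_i\in\mathcal G_{i+1}$, so the claim persists. Finally, each point of $J$ is either interior to some $v_j+[0,R]$ or has a neighborhood on which $h'=1$. Thus $h$ is a $C^\infty$ diffeomorphism.

**Commensurable gaps.** Here $W\subset\delta\mathbb Z$. For small $\epsilon>0$, the function $h(t)=t+\epsilon\sin(2\pi t/\delta)$ is a smooth solution that is not linear on $J$, whatever the value of $R$.

This completes the proof of Theorem 1. □

## 4.5 The Identified Set

*Proof of Theorem 2.* Apply the subtraction step as long as $\mu_k\le R_k$, continuing past $K$ if necessary. Call an element of $\mathcal G_k$ *active* if it is at most $R_k$. The number of active elements never increases. It falls whenever a hole opens, because the pivot then becomes inactive. So there are at most $\#\{j:g_j\le R\}$ holes.

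If the run ends, let $k^*$ be the first $k$ with $R_k<\mu_k$. Otherwise let $k^*$ be the first index from which no further hole opens. Define the *free intervals* to be:

- $[0,R_{k^*}]$, unless it is a point;
- the holes;
- the intervals $(v_{j-1}+R,v_j)$ with $g_j>R$.

There are at most $m+1$ of them. Assign slope $\lambda_i>0$ to the $i$-th. Lemmas 3 and 2(ii) produce a solution $h_\lambda$. On $[v_0,v_m+R]$ it is built by finitely many copying operations that do not depend on $\lambda$. Hence $h_\lambda'=\sum_i\lambda_i\mathbf 1_{E_i}$ for cells $E_i$ as in the theorem, and $h_\lambda\circ w$ lies in the identified set.

Conversely, let $h$ be any solution, and let $\lambda_i$ be its average slope on the $i$-th free interval. We show that $h=h_\lambda$ at $R_k$ and at the active elements of $\mathcal G_k$, for $k=k^*,\dots,0$. At $k^*$, either there are no active elements or $h$ is linear on $[0,R_{k^*}]$ by Lemma 5, so the claim holds.

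Assume it holds at $k+1$. If no hole opens at step $k$, then $\mu_k$ is active in $\mathcal G_{k+1}$. If one does, the two functions agree at $R_{k+1}$ and have the same increment over the hole. Either way they agree at $\mu_k$, and (6) gives the claim at $k$.

Finally, $h(v_j)-h(v_{j-1})$ equals $h(g_j)$ if $g_j\le R$. Otherwise it equals $h(R)$ plus the increment over a free interval. So $h=h_\lambda$ on $W$. □

*Proof of Theorem 3.* (a) Here $K=\infty$ and $L_k<R^*$ for all $k$. Take $k$ with $M_k<2\mu_k$, any $R\ge L_k$, and any solution $h$, scaled so that $h(M_0)=M_0$. By Lemma 4, $h(g)\le g$ for some $g\in\mathcal G_k$, so $h(\mu_k)\le M_k$. By (6) and monotonicity,

$$h(M_k)=h(M_k-\mu_k)+h(\mu_k)\le2h(\mu_k)\le2M_k.$$

Thus $-M_k\le e\le2M_k$ on $\mathcal G_k$, and Lemma 4 gives $|h(g_j)-g_j|\le3M_k<6\mu_k$ for all $j$. There are arbitrarily large such $k$, and $\mu_k\to0$.

(b) If $R^*=M_0$, Case 1 of Section 4.4 gives the same $\tilde w$ for every $R<R^*$. Otherwise let $k$ index the last nonzero term, so that $L_k<L_{k+1}=R^*$. For $R\in[L_k,R^*)$, equations (9) and (6) determine $\tilde w=h\circ w$ independently of $R$. A solution for one value of $R$ is also a solution for every smaller value. This proves the first claim.

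For the second, let $R=R^*$ and replace $A_i$ by $\min\{A_i,\overline a-\eta\}$ for small $\eta>0$. The new structure has range below $R^*$, so it is equivalent to one with homophily $\tilde w$. Under it, the confidence set contains $\tilde w/\|\tilde w\|$ with probability at least $1-\alpha$. For fixed $n$, the law of the data converges in total variation to the original law as $\eta\downarrow0$. So the same bound holds under $\theta$, and a union bound finishes the proof.

(c) For two incommensurable gaps, $L_k=R^*-\mu_k<R^*$ for all $k$, so infinitely many terms are nonzero. The second statement is proved in Appendix A. □

## 4.6 Identification under Parametric Homophily

*Proof of Theorem 4.* Note that $\mathcal H(R,\mathcal G)=\mathcal H(R,\mathcal G^R)$. Under (ii), Lemma 5 and (7) give $h(t)=ct$ on $[0,R]$ for every solution. By Lemmas 1 and 2(i), $(z_1-z_2)'\tilde\beta=c\,(z_1-z_2)'\beta$ for every difference in (i). Hence $\tilde\beta=c\beta$, and $h$ is linear on $J$.

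Suppose (ii) fails. We find a nonlinear $h_0\in\mathcal H(R,\mathcal G^R)$ that fixes $R$ and every element of $\mathcal G^R$. If $\mathcal G^R$ is empty or commensurable, add to the identity a small nonzero smooth function that vanishes at $0$ and $R$ and has every element of $\mathcal G^R$ as a period. Otherwise use Case 2 of Section 4.4 for $\mathcal G^R$, with a small nonzero $\psi$ of integral zero. Lemma 2(ii) with $\tilde g_j=g_j$ gives a solution that preserves $\beta$ and is not linear on $J$.

Suppose (i) fails. Take $u\ne0$ orthogonal to all the differences in (i), and put $\tilde\beta:=\beta+\epsilon u$ with $\epsilon$ small. Equal homophily values remain equal, gaps at most $R$ are unchanged, and larger gaps remain larger than $R$. Lemma 2(ii), with $h_0$ the identity, gives an equivalent structure with coefficient $\tilde\beta$. It has $\tilde\phi=\phi$ but $\tilde w\ne w$, so the solution is not linear on $J$. □

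# 5 Extensions

## 5.1 Estimation above the Threshold

Theorem 1(b) involves an irrationality condition, so one may doubt that these results matter in finite samples. For homophily ratios they do.

**Assumption 6** (Smoothness). *$\mathcal X$ is finite. For an integer $s\ge2$, the functions $F$ and $\phi$ are $C^s$ with strictly positive first derivatives. Each conditional law of $A_i$ has a strictly positive Lipschitz density on $\mathcal A$.*

**Theorem 5** (Estimation). *For each $s$ there is a randomized estimator $\hat w$, based on one network of $n$ individuals, with the following property. Under every structure that satisfies Assumptions 1–6 with $m\ge2$ and $R>R^*+\delta$,*

$$\Big\|\frac{\hat w}{\|\hat w\|}-\frac{w}{\|w\|}\Big\|=O_p\big(n^{-s/(s+1)}\log^2n\big).$$

The proof is in Appendix B. For incommensurable gaps, consistent estimation is therefore impossible when $R<R^*$, while for $R>R^*$ and large $s$ the rate is close to the parametric rate $1/n$ for dyadic data. By Theorem 1(d), the condition $R>\max\mathcal G+\min\mathcal G$ suffices whatever the arithmetic of the gaps. The constants depend on the structure, and we do not claim that the exponent is optimal.

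## 5.2 Infinitely Many Homophily Values

An unknown coupling costs nothing when $W$ is infinite.

**Proposition 1.** *Let Assumptions 1–5 hold with $W$ infinite. Then $\theta$ is identified up to normalization if and only if every bounded component of $\mathbb R\setminus W$ has length at most $R$.*

*Proof.* The set $W$ is compact, so it contains arbitrarily close pairs. By Lemma 2(i), every solution has arbitrarily small additive periods. It therefore has one slope $c$ on all the intervals $v+[0,R]$, $v\in W$. Under the stated condition, the intervals $[v,v+R)$ cover $[\min W,\max W+R)$. The solution is then continuous with right derivative $c$ throughout, hence linear on $J$. If the condition fails, stretch an uncovered interval as in Case 1 of Section 4.4. □

## 5.3 Unbounded Fixed Effects and Known Coupling

Now let $\mathcal A=\mathbb R$ and let $\phi$ be surjective in each argument, as in Gao's Sections 5.1 and 5.2. We keep the other assumptions and the normalization $w(x,x)=0$, but do not normalize the location of $\phi$. The proof of Lemma 1 goes through up to (5), with $(x,a)\mapsto(x,p(x,a))$ now a homeomorphism onto $\mathcal X\times(0,1)$. So equivalent structures correspond to pairs $(h,\gamma)$ with

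$$h(t+w(x,y))=h(t)+\tilde w(x,y)\ \text{ for all }t\in\mathbb R,\qquad\tilde\phi(\gamma(a),\gamma(b))=h(\phi(a,b)). \tag{10}$$

The numbers $g$ for which $h(\cdot+g)-h$ is constant form a closed subgroup of $\mathbb R$ containing $W$. If $W$ lies in no lattice $d\mathbb Z$, this subgroup is $\mathbb R$, and $h$ is affine. If $W\subset d\mathbb Z$, then $h(t)=t+\epsilon\sin(2\pi t/d)$ satisfies the first equation. Thus, with unknown coupling and full support, the model is identified up to location, scale and relabeling if and only if $W$ lies in no lattice.

Suppose instead that $\phi$ is known, so that $\tilde\phi=\phi$. Consider identities

$$\phi(\gamma(a),\gamma(b))=c\,\phi(a,b)+\kappa,\qquad c>0,\quad(c,\kappa)\ne(1,0), \tag{11}$$

with $\gamma$ a bijection of $\mathbb R$. After inverting $\gamma$ if necessary, the case $c=1$ is Gao's *periodic translatability*. The case $c\ne1$ is his *periodic homogeneity*, applied to $\phi-\kappa/(1-c)$. He shows that these properties prevent point identification, and asks whether they are the only obstacles.

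**Proposition 2** (Known Coupling). *In the setting of this subsection, let $\phi$ be known.*

*(a) If $W$ lies in no lattice, point identification fails if and only if $\phi$ satisfies an identity (11).*

*(b) Put $\epsilon:=1/10$, $\ell_1(t):=t+\epsilon\sin2\pi t$, $\ell_2(t):=t+\epsilon\sin t$ and $\phi(a,b):=\ell_1(\ell_2(a+b))$. This coupling satisfies no identity (11). Yet whenever $W\subset\mathbb Z$, the CDF $F$ is not identified even up to location and scale.*

*Proof.* (a) Every $h$ in (10) is affine. If $h$ is the identity, so is $\gamma$, and the structures coincide. Otherwise (11) holds. Conversely, setting $a=b$ in (11) shows that $\gamma$ is an increasing homeomorphism. Then (10) holds with $h(t)=ct+\kappa$ and $\tilde w=cw$.

(b) Write $\ell:=\ell_1\circ\ell_2$. Then $\ell(t)=t+\epsilon q(t)$, where

$$q(t):=\sin t+\sin(2\pi t+2\pi\epsilon\sin t).$$

Suppose the equation in (11) holds. Then $\gamma(a)+\gamma(b)=\zeta(a+b)$, with $\zeta:=\ell^{-1}\circ(c\ell+\kappa)$ continuous. So $\zeta$ satisfies Jensen's equation and is affine, say $\zeta(t)=c't+\kappa'$. Hence

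$$c't+\kappa'+\epsilon q(c't+\kappa')=ct+\kappa+c\epsilon q(t).$$

Since $q$ is bounded, $c'=c$. Comparing the oscillations of the two bounded terms gives $c=1$. Then $q(t+\kappa')-q(t)$ is constant, hence zero, and $\kappa'=\kappa$.

The points $(t,2\pi t)$ are dense modulo $2\pi$ in the two-dimensional torus. So $\sin y+\sin(u+2\pi\epsilon\sin y)$ is invariant under $(y,u)\mapsto(y+\kappa,u+2\pi\kappa)$. Averaging over $u$ gives $\kappa\in2\pi\mathbb Z$, and the remaining term then gives $\kappa\in\mathbb Z$. Thus $(c,\kappa)=(1,0)$, which (11) excludes.

Now take $\gamma(a):=a+\pi$ and $h(t):=\ell_1(\ell_1^{-1}(t)+2\pi)$. Then $\phi(\gamma(a),\gamma(b))=h(\phi(a,b))$ and $h(t+1)=h(t)+1$, so (10) holds with $\tilde w=w$. The map $h$ is not the identity. It is not affine either, since that would give (11). □

# 6 Conclusion

With discrete homophily and bounded fixed effects on a common interval, additivity can be dropped at an exactly computable price. The required range of heterogeneity rises from the largest homophily gap to the threshold (3). No smaller range identifies homophily, even among smooth models. Typically, a range just below the threshold does not identify it approximately either.

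Two questions remain open. One is the optimal rate in Theorem 5. The other concerns supports that vary with the covariate. These lead to more general systems of partial translations, for which even dense orbits need not determine an invariant measure (Keane, 1977). We do not know whether any comparable formula holds there.

# Appendix

## A Almost Every Threshold Is a Finite Sum

We prove the second statement of Theorem 3(c). The underlying property of the algorithm is due to Meester and Nowicki (1989) and Kraaikamp and Meester (1995). We include a proof of the form we need.

With $|\mathcal X|\ge3$, almost every $w$ has $m=\binom{|\mathcal X|}2\ge3$ gaps. The gap vector is a piecewise invertible linear function of the off-diagonal values of $w$. It therefore suffices to take $g_1,\dots,g_m$ i.i.d. exponential. Almost surely no ties ever occur, so we can follow each coordinate through the algorithm.

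Let $\mathcal F_k$ be generated by the indices of the first $k$ pivots. By the memoryless property, the coordinates at step $k$ are independent exponentials given $\mathcal F_k$, with some rates $q_i$. The coordinate $j$ with the smallest rate exceeds the sum of the others with conditional probability

$$\prod_{i\ne j}\frac{q_i}{q_i+q_j}\ge2^{1-m}.$$

Since $m\ge3$, this inequality is preserved by every later step, so $j$ is then never the pivot again. Let $B$ be the event that some coordinate is the pivot only finitely often. It is determined by the sequence of pivot indices, and $\mathbb P(B\mid\mathcal F_k)\ge2^{1-m}$ for all $k$. By Lévy's zero-one law, $\mathbb P(B)=1$.

On $B$, consider the steps after some coordinate $j$ has been the pivot for the last time. If such a step has $M_k<2\mu_k$, its pivot becomes the largest coordinate. That coordinate then stays above coordinate $j$, so it is never the pivot again. Hence at most $m-1$ further terms of (3) are nonzero. □

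## B Proof of Theorem 5

Choose disjoint sets $N_0,N_1,N_2$ of $n_0:=\lfloor n/3\rfloor$ individuals each. Put

$$\sigma:=n_0^{-1/2},\qquad b:=n^{-1/(s+1)},\qquad\tau:=n^{-s/(s+1)}\log n.$$

We condition throughout on $(X_j,A_j)_{j\in N_0}$. All constants are uniform in these values.

**Step 1: Proxies for the fixed effects.** The function

$$p_x(a):=n_0^{-1}\sum_{j\in N_0}F(w(x,X_j)+\phi(a,A_j))$$

maps $\mathcal A$ onto an interval $I_x$. It and its inverse have bounded $C^s$ norms. For $i\in N_1\cup N_2$, let

$$P_i:=p_{X_i}(A_i),\qquad Z_i:=n_0^{-1}\sum_{j\in N_0}D_{ij}+\sigma\xi_i,$$

where the $\xi_i$ are independent standard normal draws. Given $X_i=x$, the variable $P_i$ has a Lipschitz density $\pi_x$ on $I_x$ that is bounded away from zero.

Let $f(u,\cdot)$ be the density of $Z_i-P_i$ given $X_i=x$ and $P_i=u$. It has mean zero, and

$$f(u,y)\le C\sigma^{-1}e^{-cy^2/\sigma^2},\qquad|\partial_uf(u,y)|\le C/\sigma.$$

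The first bound follows from Hoeffding's inequality. For the second, let $\chi(t,p)$ be the characteristic function of a centered Bernoulli($p$) variable. Then

$$|\partial_p\chi(t,p)|=\big|(e^{\mathrm it}-1-\mathrm it)-\mathrm itp(e^{\mathrm it}-1)\big|\le\tfrac32t^2.$$

So the $u$-derivative of the characteristic function of $f(u,\cdot)$ is at most $C\sigma^2t^2e^{-\sigma^2t^2/2}$ in modulus. Fourier inversion gives the bound.

Let $z\in I_x$ be at distance at least $1/(4\log n)$ from both endpoints. For $|y|\le\sigma\log n$,

$$|\pi_x(z-y)f(z-y,y)-\pi_x(z)f(z,y)|\le C|y|/\sigma.$$

Integrate against $1$ and against $y$. The region $|y|>\sigma\log n$ contributes less than any power of $1/n$. It follows that the density of $Z_i$ at $z$, given $X_i=x$, is $\pi_x(z)+o(1)$, and that

$$\mathbb E[P_i-Z_i\mid X_i=x,Z_i=z]=O(n^{-1}\log^3n). \tag{12}$$

Also, the conditional probability that $|P_i-Z_i|>\sigma\log n$ is smaller than any power of $1/n$.

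**Step 2: Linking probabilities.** Let $Q_{xy}(u,v):=F\big(w(x,y)+\phi(p_x^{-1}(u),p_y^{-1}(v))\big)$. Let $\Gamma_x$ be the set of multiples of $1/n$ lying at least $1/\log n$ inside the interval spanned by $\{Z_i:X_i=x\}$. The endpoints of that interval are within $o_p(1/\log n)$ of those of $I_x$. So it suffices to prove the bounds below for all multiples of $1/n$ at least $1/(2\log n)$ inside $I_x$.

For such a point $u$, take the individuals $i\in N_1$ with $X_i=x$ and $|Z_i-u|\le b$. Let $\omega_i(u)$ be the weights that give the fitted value at $u$ in a least-squares regression on polynomials in $Z_i$ of degree $s-1$. By Step 1 and Bernstein's inequality, with probability tending to one all the rescaled Gram matrices have eigenvalues between two positive constants. Then $O(nb)$ weights are nonzero, each is $O(1/(nb))$, and they reproduce polynomials of degree $s-1$. Define $\omega_j(v)$ likewise from the members of $N_2$ with $X_j=y$, and put

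$$\hat Q_{xy}(u,v):=\sum_{i\in N_1,\ j\in N_2}\omega_i(u)\,\omega_j(v)\,D_{ij}.$$

The error has three parts. We bound each uniformly over the $O(n^2)$ grid points.

1. Given all $(X_i,A_i,Z_i)$, the variables $D_{ij}-Q_{xy}(P_i,P_j)$ are independent and centered. By Hoeffding's inequality they contribute $O_p(\sqrt{\log n}/(nb))$.
2. Expand $Q_{xy}(P_i,P_j)$ to first order around $(Z_i,Z_j)$. The remainder is $O_p(n^{-1}\log^2n)$. Given all $(X_i,Z_i)$, the linear part is a sum of $O(nb)$ independent variables $P_i-Z_i$ with coefficients $O(1/(nb))$. By (12) and Hoeffding's inequality, after truncation at $\sigma\log n$, it is $O_p(\log^3n/(n\sqrt b))$.
3. By polynomial reproduction, $\sum_{i,j}\omega_i(u)\omega_j(v)Q_{xy}(Z_i,Z_j)=Q_{xy}(u,v)+O(b^s)$.

Since $b^s=1/(nb)=\tau/\log n$, we obtain $\max|\hat Q_{xy}-Q_{xy}|=o_p(\tau)$ on $\Gamma_x\times\Gamma_y$. The remaining statements hold with probability tending to one.

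**Step 3: The estimator.** Call $(x,u,y,v)$, with $u\in\Gamma_x$ and $v\in\Gamma_y$, *matched* if $|\hat Q_{xx}(u,u)-\hat Q_{yy}(v,v)|\le\tau$. The fixed effects $a=p_x^{-1}(u)$ and $p_y^{-1}(v)$ of a matched quadruple differ by $O(\tau)$. So, with $t=\phi(a,a)$,

$$\hat Q_{xx}(u,u)=F(t)+O(\tau),\qquad\hat Q_{xy}(u,v)=F(w(x,y)+t)+O(\tau). \tag{13}$$

Conversely, fix $\eta>0$. For all $x,y$ and all $t\in[\eta,R-\eta]$, rounding to the grid gives a matched quadruple that satisfies (13).

Let $(\hat G,\hat w)$ minimize

$$\max_{\text{matched}}\Big|G\big(\hat Q_{xy}(u,v)\big)-G\big(\hat Q_{xx}(u,u)\big)-\tilde w(x,y)\Big|$$

over arrays $\tilde w$ and functions $G:\mathbb R\to\mathbb R$ whose difference quotients lie in $[1,\log n]$. This is a finite linear program. A constant multiple of $(F^{-1},w)$ is feasible, after extending $F^{-1}$ linearly outside $F([v_0,v_m+R])$. By (13) it has objective value $O(\tau)$.

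**Step 4: Stability.** Choose $\eta$ so that $R':=R-2\eta>R^*+\delta$. Put $\varepsilon:=\tau\log n$ and $h(t):=\hat G(F(\eta+t))-\hat G(F(\eta))$. Step 3 gives

$$\hat w=h\circ w+O(\varepsilon),\qquad h(v+t)=h(v)+h(t)+O(\varepsilon)\quad\text{on }W\times[0,R'].$$

By (8), there is a fixed $k$ with $L_k+\mu_k\le R'$. Each identity in Lemmas 2(i) and 3(i) combines a bounded number of earlier identities. Hence, up to errors $O(\varepsilon)$, every $g\in\mathcal G_k$ is an additive period of $h$ on $[0,M_k+\mu_k]$. Now use the identity

$$\int_0^{\mu_k}\big[h(t+g)-h(t)\big]\,dt=\int_0^{g}\big[h(t+\mu_k)-h(t)\big]\,dt,$$

which holds for every continuous $h$. It gives $h(g)=cg+O(\varepsilon)$ on $\mathcal G_k$, where $c:=h(\mu_k)/\mu_k\ge\min_{[0,R]}F'>0$. Applying (6) backwards $k$ times, and then Lemma 2(i), again up to $O(\varepsilon)$, yields $\hat w=cw+O(\varepsilon)$. The theorem follows. □
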